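# The Power of Fixpoints: Expressive Completeness of Timed Mu-Calculi over Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a Janin–Walukiewicz theorem for dense time. Over timed automata, the relativized timed mu-calculus $L^{rel}_{\nu,\mu}$ defines exactly the properties that are invariant under timed bisimulation and definable in Wilke's monadic logic of relative distance. That logic is interpreted here on the tree of finite runs, zero delays included. The same holds for monadic second-order logic with regular event clocks, and restricting its set quantifiers to noetherian sets gives exactly the alternation-free calculus $L^{rel,af}_{\nu,\mu}$. Dropping relativization corresponds to dropping the order between delays. The translation into the mu-calculus is computable for rational time; for real time it exists but is not computable. We also show that each additional freeze clock adds expressive power, that a simple existential MTL property is not expressible, and that greatest fixpoints suffice to express a trace property whose violations no timed automaton recognizes.

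## 1 Introduction

Timed automata [2] are the standard finite description of systems that run in dense time. Several extensions of the modal mu-calculus have been proposed for specifying them, including $T_\mu$ [14], $L_\nu$ [17] and $L_{\nu,\mu}$ [23]. Bouyer et al. [5] added a *relativized* time modality, which is an "until" along a single delay. Fontana and Cleaveland [11] studied the resulting calculus $L^{rel}_{\nu,\mu}$ and built a proof-search model checker for its alternation-free fragment. Cleaveland, Keiren and Fontana [7] showed that $L^{rel}_{\nu,\mu}$ is strictly more expressive than the earlier calculi and than TCTL, and proposed it as the reference timed mu-calculus.

Comparisons with particular logics do not tell us whether yet another operator is missing. In the untimed setting, Janin and Walukiewicz [15] settled this question: the mu-calculus expresses every bisimulation-invariant property of monadic second-order logic (MSO). Carreiro et al. [6] identified the alternation-free calculus with the invariant part of *noetherian* MSO. Related results cover coalgebras [10] and discrete trees with ordered children [4].

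For real time, the known characterizations mostly concern words. Wilke [26] showed that his *relative distance logic* (RDL) defines exactly the languages of timed automata. D'Souza [8] gave a monadic logic for event-clock automata [3], and one-clock fixpoint logics capture one-clock alternating automata [13, 16]. Timed tree automata were studied in [18]. To our knowledge, no branching timed mu-calculus has been characterized as the invariant fragment of a monadic logic.

The main contribution of this paper is such a characterization for each of the four calculi below. We interpret RDL, and MSO with regular event clocks (ECMSO), on the tree of finite runs of a timed automaton.

| Over timed automata, the calculus | is the timed-bisimulation-invariant part of |
|---|---|
| $L^{rel}_{\nu,\mu}$ | RDL, and also ECMSO |
| $L^{rel,af}_{\nu,\mu}$ | noetherian ECMSO |
| $L_{\nu,\mu}$ | RDL, and also ECMSO, without the order on delays |
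| $L^{af}_{\nu,\mu}$ | noetherian ECMSO without the order on delays |

Invariance is assumed only between timed automata, and set quantifiers may range over arbitrary sets of real delays.

The proof follows the plan of [15]: translate sentences to automata, then duplicate successors. It uses Walukiewicz's automata with MSO transitions [25], the one-step viewpoint of [10], and the treatment of noetherian sets in [6]. Time raises two further difficulties. First, a recursive formula can freeze a clock at unboundedly many points of one run, whereas a sentence has a fixed number of clocks on each branch. Section 3 overcomes this by coding freezes in zero delays. Second, time is deterministic, so the delay successors of a state cannot be duplicated; they form a dense order that a sentence can inspect. Section 4 shows that on timed automata every monotone MSO property of this order has a positive definition with either kind of fixpoint.

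Section 5 examines the limits of the characterization. Wilke's restriction on quantifiers cannot be removed, the freeze-clock hierarchy is strict, and the calculus expresses trace properties that no observer automaton can check.

## 2 Background

### 2.1 Timed Automata

Fix finite sets $\Sigma$ of actions and $AP$ of propositions. The time domain $\mathbb T$ is $\mathbb R^{\ge0}$ or $\mathbb Q^{\ge0}$; results hold for both unless stated otherwise. A *clock constraint* is a conjunction of atoms $x\bowtie c$, where ${\bowtie}\in\{<,\le,>,\ge\}$ and $c\in\mathbb N$.

**Definition 1 (Timed automaton).** A timed automaton $TA$ has a finite set $L$ of locations, an initial location, and finite sets of clocks and edges. Each location $l$ has a clock constraint $I(l)$, its invariant, and a set of propositions. An edge $(l,a,cc,\lambda,l')$ has an action $a$, a guard $cc$ and a set $\lambda$ of clocks to reset.

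A *state* is a pair $s=(l,v)$, where the clock valuation $v$ satisfies $I(l)$. There is a delay transition $s\xrightarrow{\delta}(l,v+\delta)$ whenever $v+\delta\models I(l)$. The possible delays form an interval $D(s)$ containing $0$. An edge gives an action transition $s\xrightarrow{a}(l',v[\lambda:=0])$ when $v\models cc$ and the target is a state. A *run* is a sequence of consecutive transitions.

A *timed bisimulation* relates states with the same propositions and matches transitions, in both directions, by transitions with the same action or the same delay.

**Definition 2 (Copying).** The automaton $TA^n$ has locations $L\times\{1,\dots,n\}$. Each copy of $l$ keeps the invariant and propositions of $l$. Each edge from $l$ to $l'$ is repeated from every copy of $l$ to every copy of $l'$. We identify the states of $TA$ with those of the first copy.

Forgetting the copy index is a timed bisimulation between $TA^n$ and $TA$.

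### 2.2 Timed Mu-Calculi and Modal Equation Systems (MES)

**Definition 3 (Basic formulas, MES).** With $z$ ranging over *freeze clocks* and $Y$ over variables, the basic formulas are

$$\psi::=\mathtt{tt}\mid\mathtt{ff}\mid p\mid\neg p\mid z\bowtie c\mid Y\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle a\rangle\psi\mid[a]\psi\mid z.\psi\mid\exists_{\psi}(\psi)\mid\forall_{\psi}(\psi).$$

An MES is a list of equations $Y\overset{\mu}{=}\psi$ or $Y\overset{\nu}{=}\psi$, one for each variable used.

Formulas are evaluated at *extended states* $e=(s,\eta)$, where $\eta$ gives the values of the freeze clocks. These clocks advance with delays, and we put $D(e)=D(s)$. The operator $z.$ resets $z$; for a set $r$ of clocks, $r.$ resets all of them. The action modalities are as usual, and

$$e\models\exists_{\psi_1}(\psi_2)\iff\text{for some }\delta\in D(e):\ e+\delta\models\psi_2\text{ and }e+\delta'\models\psi_1\text{ for all }0\le\delta'<\delta.$$

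The operator $\forall_{\psi_1}(\psi_2)$ is its De Morgan dual. The unrelativized modalities are $\exists(\psi)=\exists_{\mathtt{tt}}(\psi)$ and $\forall(\psi)=\forall_{\mathtt{ff}}(\psi)$.

An MES is solved by nested least ($\mu$) and greatest ($\nu$) fixpoints, with the first equation outermost. A state $s$ satisfies the MES if $(s,\mathbf 0)$ belongs to the first variable. This is the calculus $L^{rel}_{\nu,\mu}$. In the *alternation-free* fragment $L^{rel,af}_{\nu,\mu}$, mutually recursive variables have the same parity. Allowing only unrelativized time modalities gives $L_{\nu,\mu}$ and $L^{af}_{\nu,\mu}$. All four calculi are closed under negation by duality.

Two comments relate this definition to [11].

1. There, formulas may also test the automaton's own clocks. Such tests respect timed bisimulation only if they are declared observable. Treating finitely many of them as propositions changes nothing in the proof of Theorem 1.
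2. We do not use the identity $\forall_{\psi_1}(\psi_2)\equiv\forall(\psi_2)\vee\exists_{\psi_2}(\psi_1\wedge\psi_2)$ of [11, Lemma 1]. Under the semantics above, it fails for $\psi_1=(z>1)$ and $\psi_2=(z\le1)$.

### 2.3 Monadic Logics over Run Trees

Each transition has a *kind* in $\Gamma=\Sigma\cup\{0,+\}$. The kind is the action, or $0$ for the zero delay, or $+$ for a positive delay.

**Definition 4 (Run tree).** The nodes of $T(TA,s)$ are the finite runs from $s$. The tree has the following relations:

- the child relation, which extends a run by one transition;
- $K_\gamma(x)$, which holds if the last transition of $x$ has kind $\gamma$;
- $p(x)$, which holds if the last state of $x$ satisfies $p$;
- $y\prec y'$, which holds if $y$ and $y'$ extend the same node by delays $\delta<\delta'$.

For a set $X$ of nodes, $\mathrm{dist}(X,x)$ is the time elapsed along $x$ since its last proper ancestor in $X$. If there is no such ancestor, time is measured from the root.

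This is the ordinary unravelling of the transition system, so zero delays and consecutive delays are kept. A set of nodes is *noetherian* if its closure under ancestors contains no infinite branch.

**Definition 5 (RDL, ECMSO).**

- An *RDL sentence* has the form $\exists X_1\dots\exists X_k\,\varphi$. Here $\varphi$ is an MSO formula that may use atoms $\mathrm{dist}(X_i,x)\bowtie c$ and does not requantify the $X_i$.
- An *ECMSO sentence* is an MSO sentence that may use atoms $\mathrm{dist}(R,x)\bowtie c$. Here $R\subseteq\Gamma^*$ is a regular language and denotes the nodes whose sequence of kinds lies in $R$.
- *Noetherian ECMSO* has the same syntax as ECMSO, with set quantifiers ranging over noetherian sets.

We call the $X_i$ and the languages $R$ *clock sets*. A sentence is *order-free* if it does not mention $\prec$.

The choice $R=\Gamma^*a$ gives the event-recording clock of [3]. Regular sets of nodes are MSO-definable, so ECMSO is contained in RDL.

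**Example 1.** For a timed Büchi automaton $B$, the property "$B$ accepts the timed word of some infinite run" is definable in RDL: guess the resets, the branch and the locations of $B$. The property "the delays after which $a$ is enabled form an even number of maximal intervals" is definable in noetherian ECMSO. Both are invariant under timed bisimulation. The property "the root has two $a$-children" is not.

## 3 Characterizing $L^{rel}_{\nu,\mu}$ Properties: A Monadic Approach

Let $\mathcal K$ be a class of pairs $(TA,s)$ that is *closed under copying*: with $(TA,s)$ it contains every $(TA^n,s)$. Examples are all pairs, all automata with their initial states, and all non-Zeno, timelock-free automata with their initial states. A *property* is a subclass of $\mathcal K$. It is *invariant* if it does not distinguish timed-bisimilar members of $\mathcal K$.

**Theorem 1 (Expressive Completeness).** *Let $\mathcal K$ be closed under copying. The following hold over $\mathcal K$.*

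1. *A property is definable in $L^{rel}_{\nu,\mu}$ iff it is invariant and definable in ECMSO, iff it is invariant and definable in RDL.*
2. *A property is definable in $L^{rel,af}_{\nu,\mu}$ iff it is invariant and definable in noetherian ECMSO.*
3. *Statements 1 and 2 hold for $L_{\nu,\mu}$ and $L^{af}_{\nu,\mu}$, respectively, when the sentences are required to be order-free.*

This section and the next give the lemmas behind the theorem. Their proofs are in Appendix B and use the standard facts listed in Appendix A.

### 3.1 From Equation Systems to Sentences

**Lemma 1.** *Every MES is equivalent, on all pairs $(TA,s)$, to an ECMSO sentence. An alternation-free MES is equivalent to a noetherian ECMSO sentence. If the MES is unrelativized, the sentence can be taken order-free.*

The idea is to let the length of a block of zero delays say which freeze clocks are reset. Different choices of freezes then lie on different branches. Since a reset cannot be undone when the block grows, we reset one spare clock at the start of every block. The length of the block decides which freeze clocks are read from that spare clock.

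### 3.2 From Sentences to Equation Systems

The *fan* of a state is the set of its outgoing transitions, with the predicates $K_\gamma$ and the order $\prec$ on delays. We identify the children of a node with the fan of its last state. A *fan formula* $\alpha(\bar U)$ is an MSO formula in this vocabulary that is monotone, on all structures, in its free set variables $\bar U$.

**Definition 6 (Fan automaton).** A fan automaton reads run trees labeled by a finite alphabet. It has a finite set $Q$ of states, an initial state $q_0$ and priorities $\Omega:Q\to\mathbb N$. For each state $q$ and label $\beta$ it has a fan formula $\Delta(q,\beta)$ in variables $(U_{q'})_{q'\in Q}$.

Acceptance is a parity game. At position $(q,x)$, with $x$ labeled $\beta$, Eve picks sets $\bar U$ of children satisfying $\Delta(q,\beta)$. Adam then moves to some $(q',y)$ with $y\in U_{q'}$.

The automaton is *nondeterministic* if every tuple satisfying a transition formula contains, componentwise, a partition of the fan that also satisfies it. It is *weak* if $\Omega(q')\le\Omega(q)$ whenever $U_{q'}$ occurs in some $\Delta(q,\beta)$.

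The next lemma adapts constructions from [25] and [6].

**Lemma 2.** *From an MSO sentence over labeled run trees, without distance atoms, one can compute an equivalent nondeterministic fan automaton. Under the noetherian semantics, one can compute an equivalent weak fan automaton. Neither construction introduces $\prec$.*

A fan formula defines a *fan modality* $\bigcirc_\alpha$. The formula $\bigcirc_\alpha(\bar Y)$ holds at $e$ if $\alpha(\bar U)$ holds in the fan of $e$, where $U_q$ is the set of transitions that lead from $e$ into $Y_q$.

**Lemma 3.** *Let $\Phi$ be a sentence of RDL or of noetherian ECMSO with $k$ clock sets. One can compute an equivalent equation system with $k$ freeze clocks whose only action and time modalities are fan modalities applied to variables. Its variables carry priorities, even for $\nu$ and odd for $\mu$. In the noetherian case, priorities never increase along dependencies. If $\Phi$ is order-free, so are the fan formulas.*

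## 4 Eliminating Fan Modalities via Derived Operators

It remains to express the fan modalities in the calculus. We take one more freeze clock $z_0$ and define four derived operators:

$$\begin{aligned}
\mathit{go}&=z_0.\exists(z_0>0), &\qquad \mathit{tail}(\psi)&=\mathit{go}\wedge z_0.\forall\bigl(z_0\le0\vee(\psi\wedge\mathit{go})\bigr),\\
\mathit{stop}&=z_0.\forall(z_0\le0), & \psi_1\,\mathsf U\,\psi_2&=z_0.\exists_{z_0\le0\,\vee\,\psi_1}(z_0>0\wedge\psi_2).
\end{aligned}$$

Suppose the arguments do not depend on $z_0$. Then $\mathit{tail}(\psi)$ says that the positive delays form a nonempty open interval on which $\psi$ holds. The formula $\psi_1\,\mathsf U\,\psi_2$ says that $\psi_2$ holds after some $\delta>0$ and that $\psi_1$ holds on $(0,\delta)$.

Fix a bound on the constants of the automaton and of the formulas. Call a set of extended states of $TA^n$ *tame* if it is a union of regions and depends neither on $z_0$ nor on the copy index. The tame sets form a finite Boolean algebra.

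**Lemma 4.** *Let $\alpha$ be a fan formula of quantifier rank $m$. There is a basic formula $\alpha^*(\bar Y)$, together with a block of auxiliary $\mu$-equations, with the following property. In every $TA^n$ with $n\ge2^m$, and for all tame values of $\bar Y$, the formulas $\bigcirc_\alpha(\bar Y)$ and $\alpha^*(\bar Y)$ define the same tame set. The same holds with a block of $\nu$-equations.*

**Lemma 5.** *If $\alpha$ is order-free, then $\alpha^*$ can be chosen unrelativized and without auxiliary equations.*

**Ordered delays.** Along a delay, tame sets change finitely often. The ordered part of a fan is therefore described by a finite word, as is usual for finitely variable signals [21]. The words for which $\alpha$ holds form a regular language, and the auxiliary equations run an automaton for it. Having both parities available is what preserves alternation-freedom.

**Unordered delays.** Without the order, $\alpha$ asks for a matching between delays and finitely many requirements. Hall's theorem turns this into positive counting conditions.

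These lemmas give a translation for all sentences, whether or not they are invariant.

**Theorem 2 (Translation).** *Let $\Phi$ be a sentence of RDL or of noetherian ECMSO with $k$ clock sets. There are an MES $\mathcal M$ with at most $k+1$ freeze clocks and a number $n_0$ such that, for all $(TA,s)$ and all $n\ge n_0$,*

$$(TA,s)\models\mathcal M\iff T(TA^n,s)\models\Phi.$$

*The MES is alternation-free in the noetherian case, and unrelativized if $\Phi$ is order-free. It is computable from $\Phi$ if time is rational or $\Phi$ is order-free. For real time, no algorithm translates all invariant ECMSO sentences into equivalent MESs.*

In particular, the invariant RDL properties are closed under complement, although RDL on timed words is not [2, 26]. Each fixed invariant RDL property of initial states can also be checked in exponential time, by evaluating its MES on regions.

## 5 Limits of the Characterization

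In this section, $\Sigma$ contains actions $\mathsf a,\mathsf b,\mathsf c$, and $AP$ contains a proposition $\mathit{fin}$. A finite run is *complete* if its last state satisfies $\mathit{fin}$. Its *trace* consists of its time-stamped actions and its duration. The proofs for this section are in Appendix C.

### 5.1 Unrestricted Clock Sets: A Clock Hierarchy

For $1\le j\le\infty$, let $P_j$ be the following invariant property: some complete run has at most $j$ occurrences of $\mathsf a$, each followed by a $\mathsf b$ exactly one time unit later. Thus $P_\infty$ says that some complete run satisfies the MTL formula $\Box(\mathsf a\rightarrow\Diamond_{=1}\mathsf b)$.

**Theorem 3.** *Over initial states of timed automata, for finite $j$, the property $P_j$ is definable in $L^{af}_{\nu,\mu}$ with $j$ freeze clocks and is not definable in $L^{rel}_{\nu,\mu}$ with fewer. The property $P_\infty$ is not definable in $L^{rel}_{\nu,\mu}$.*

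One can define $P_\infty$ using the atom $\mathrm{dist}(\{y\},y')=1$, where $y$ ranges over the $\mathsf a$-nodes of a chosen run. Theorem 1 therefore fails if clock sets may be quantified anywhere in a sentence. This example needs unboundedly many actions per time unit, as the following branching analogue of a result of Wilke [26] shows.

**Corollary 1.** *Fix $b\ge1$, and consider the pairs $(TA,s)$ whose runs have at most $b$ actions in any closed time interval of length one. Extend MSO by distance atoms for arbitrarily quantified sets of action nodes. On this class, every invariant property definable in the extended logic is definable in $L^{rel}_{\nu,\mu}$.*

### 5.2 Trace Properties: Beyond Observers

An *observer* is a timed automaton with accepting locations and possibly silent edges. It accepts the traces of its runs that end in an accepting location. A reachability checker can verify that all complete runs have their trace in a set $H$ by composing the system with an observer for the complement of $H$; see [1] for the related theory of test automata.

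Without time, this method covers every such property that the mu-calculus can express, because evaluating the formula on single paths shows that $H$ is regular. With time, it does not.

**Theorem 4.** *There is a set $H$ of traces with the following two properties. The property "every complete run has its trace in $H$" is definable by an unrelativized MES with only greatest fixpoints. No observer accepts exactly the complement of $H$.*

## 6 Conclusion

Over timed automata, $L^{rel}_{\nu,\mu}$ stands to Wilke's logic as the modal mu-calculus stands to MSO. Its two standard restrictions also have exact counterparts. Alternation-freedom corresponds to noetherian quantification in ECMSO, and the absence of relativization corresponds to the absence of the order on delays.

Two questions remain for future work. Is there an exact description of the trace properties that the calculus expresses? By Theorems 3 and 4, they go beyond those checked by observers but do not include all of MTL. Also, the translation given here is non-elementary; which useful fragments admit small equation systems?

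## A Standard Facts

**Fact 1 (Regions [2, 5, 7]).** Fix a timed automaton, finitely many freeze clocks, and a bound on all constants used. There are finitely many regions of extended states. For each $e$, the delays that lead into a given region form an interval whose finite endpoints lie in $\mathbb T$. The operators of Definition 3 map unions of regions to unions of regions. They also preserve closure under timed bisimilarity with equal freeze valuations. In particular, timed-bisimilar states satisfy the same MESs.

**Fact 2 (Parity games [9, 25]).** Consider a game with positions $(q,e)$, where $q$ lies in a finite set and has priority $\Omega(q)$. A round consists of a move of Eve followed by a move of Adam. A player who cannot move loses, and Eve wins an infinite play if the largest priority seen infinitely often is even. Such games are positionally determined.

Let $F_q(\bar W)$ be the set of $e$ such that from $(q,e)$ Eve has a move after which all moves of Adam lead to positions $(q',e')$ with $e'\in W_{q'}$. List the equations $Y_q=F_q(\bar Y)$ by non-increasing priority, with parity $\nu$ for even priorities and $\mu$ for odd ones. Their solution is Eve's winning region.

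**Fact 3 (Composition [22]).** Over a finite relational vocabulary there are finitely many MSO theories of quantifier rank $m$. The rank-$m$ theory of a disjoint union, or of a concatenation of two colored linear orders, is computable from the rank-$m$ theories of the parts. The rank-$m$ theory of a colored set without order is computable from the sizes of its color classes counted up to $2^m$. Infinite classes count as having size $2^m$.

**Fact 4 (Matchings: Hall's theorem and [19]).** Consider a bipartite graph with one finite side. A set $A$ of vertices on one side is covered by a matching iff each subset of $A$ has at least as many neighbors as elements. If sets on opposite sides are each covered by a matching, then a single matching covers both.

## B Proofs of Results

### B.1 Coding Freezes by Zero Delays

*Proof of Lemma 1.* Let the freeze clocks be $z_1,\dots,z_k$. Fix a sequence $\rho(0),\rho(1),\dots$ of period $2^k$ that lists all subsets of $\{1,\dots,k\}$, with $\rho(0)=\emptyset$. Call a node an *anchor* if it is the root or its last kind is not $0$. Every node is uniquely of the form $y0^j$, an anchor $y$ followed by $j\ge0$ zero delays.

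**Clock tables.** Assign to each node $x$ a table $\pi_x:\{1,\dots,k\}\to\{0,\dots,k\}$. The root has $\pi(i)=i$, and every other anchor inherits the table of its parent. For an anchor $y$, let $f_y$ be the least index outside the range of $\pi_y$, and put

$$\pi_{y0^j}(i)=\begin{cases}f_y&\text{if }i\in\rho(j),\\ \pi_y(i)&\text{otherwise.}\end{cases}$$

Let $R_f$ be the set of anchors $y$ with $f_y=f$. A finite automaton reading kinds can maintain $\pi_y$ and $j\bmod2^k$. So the sets $R_0,\dots,R_k$ are regular, as are all conditions on these data. Regular conditions are definable under both semantics, by guessing a run of the finite automaton along the finite path from the root.

Let $h(x)$ be the extended state consisting of the last state of $x$ and the values $z_i=\mathrm{dist}(R_{\pi_x(i)},x)$. The root is mapped to $(s,\mathbf0)$, and $h$ has two further properties.

(a) If $y$ is a child of $x$ of kind other than $0$, then $h(y)$ is the target of the corresponding transition from $h(x)$. Indeed $\pi_y=\pi_x$, and $x$ belongs to no $R_{\pi_x(i)}$.

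(b) For an anchor $y$, the extended state $h(y0^j)$ is $h(y)$ with the clocks indexed by $\rho(j)$ reset. Indeed, for $j\ge1$ the distance to $R_{f_y}$ is $0$, and the other distances are as at $y$.

For $x=y0^j$, let $\mathrm{fr}_i(x)=y0^{j'}$, where $j'\ge j$ is least with $\rho(j')=\rho(j)\cup\{i\}$. Then $j'-j<2^k$, and (b) gives $h(\mathrm{fr}_i(x))=h(x)[z_i:=0]$.

**Interpreting the MES.** Evaluate basic formulas at a node $x$ as follows.

- Atoms are read from $h(x)$.
- Action modalities range over the children of the given kind.
- Time modalities range over $x$ followed by its children of kind $+$, ordered by $\prec$.
- The operator $z_i.$ moves to $\mathrm{fr}_i(x)$.

Each clause is first-order definable from regular conditions and distance atoms. Only the relativized modalities need $\prec$. By (a) and (b), the map $h^{-1}$ commutes with every operator. It preserves all unions and intersections, so by transfinite iteration it commutes with fixpoints. Hence the MES holds at $s$ iff it holds at the root under this interpretation. Fixpoints are MSO-definable by the Knaster–Tarski theorem, which gives the ECMSO sentence.

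**The alternation-free case.** Solve the classes of mutually recursive variables from the bottom up. By duality, it suffices to define a simultaneous least fixpoint $\mu F$, where $F=(F_i)_i$ and the lower classes are already defined. For some $N$, whether $x\in F_i(\bar W)$ depends on $\bar W$ only at nodes at most $N$ steps below $x$, including $x$ itself.

Put $F^B_i(\bar W)=F_i(\bar W)\cap B$. We claim that $x\in(\mu F)_i$ iff $x\in(\mu F^B)_i$ for some noetherian $B$. This suffices, because $\mu F^B$ is definable by quantifying over subsets of $B$.

The "if" direction follows from monotonicity. For the converse, construct a set $B_{x,i}$ in the subtree at $x$, by induction on the stage at which $(x,i)$ enters $\mu F$. It consists of $x$ and all sets $B_{y,j}$ such that $(y,j)$ enters earlier and $y$ is at most $N$ steps below $x$. Locality and monotonicity give $x\in(\mu F^{B_{x,i}})_i$.

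Suppose the ancestor closure of $B_{x,i}$ contains an infinite branch. Each node of that branch more than $N$ steps below $x$ lies in the ancestor closure of one of these $B_{y,j}$ with $y$ on the branch. There are finitely many such pairs $(y,j)$. So one of their closures contains the whole branch, contradicting the induction hypothesis. ∎

### B.2 Automata and Clocks

*Proof of Lemma 2.* Replace node variables by singleton sets, record free set variables in the labels, and use induction on the formula.

Up to negation, each atom says that some node has a given first-order property of its label, its fan and its children's labels. A search state of odd priority, followed by states that test labels, gives a weak automaton for it. For disjunction, add an initial state of largest priority. For negation, replace each $\Delta(q,\beta)(\bar U)$ by its dual $\neg\Delta(q,\beta)(\bar U^{\,c})$, where $\bar U^{\,c}$ is the tuple of complements, and add one to all priorities. This is correct by Fact 2. Both operations preserve weakness.

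**Removing alternation.** Let $\mathcal A$ be a fan automaton. By determinization of word automata [24], there is a deterministic parity automaton $\mathcal D$ over $2^{Q\times Q}$ that accepts $S_1S_2\dots$ iff every infinite sequence $q_0q_1\dots$ with $(q_{i-1},q_i)\in S_i$ satisfies the parity condition of $\mathcal A$.

The new automaton has states $(P,d)$, where $P\subseteq Q$ and $d$ is a state of $\mathcal D$, with the priority of $d$. It starts from $\{q_0\}$ and the initial state of $\mathcal D$. Its transition formula on $\beta$ says that there are tuples $\bar V^q$ satisfying $\Delta(q,\beta)$, one for each $q\in P$, such that every child $y$ lies in the set $U_{(\mathrm{range}(S_y),\,dS_y)}$. Here $S_y=\{(q,q'):q\in P,\ y\in V^q_{q'}\}$.

This formula is monotone, and any witnesses $\bar V^q$ determine a partition satisfying it. A positional winning strategy for $\mathcal A$ supplies witnesses for which $\mathcal D$ accepts along every branch. Conversely, the witnesses used by a winning strategy for the new automaton give moves for $\mathcal A$. Every resulting infinite play threads a word accepted by $\mathcal D$, so Eve wins it.

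**Ordinary quantifiers.** Make the automaton nondeterministic, and take the disjunction of its transition formulas over the two values of the quantified bit. Eve may always play partitions. Every node is then reached by exactly one play, so her choices of bits define a witnessing set. Conversely, given a witnessing set, she chooses the bits according to it.

**Noetherian quantifiers.** Let $\mathcal A$ be weak, with labels $(\beta,i)$, where the bit $i$ codes the quantified set. Keep the states $q\in Q$, with transitions $\Delta(q,(\beta,0))$. Add the subsets $P\subseteq Q$ as states, with one odd priority above all others, and start in $\{q_0\}$. The transition formula of $P$ says that there are a bit $i$ and a tuple $\bar V$ such that:

- $\bar V$ satisfies $\Delta(q,(\beta,i))$ for every $q\in P$;
- each child $y$ lies in $U_{P_y}$ or in all $U_q$ with $q\in P_y$, where $P_y=\{q:y\in V_q\}$.

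The result is weak. Suppose $\mathcal A$ accepts with a noetherian set $X$, and let $B$ be the ancestor closure of $X$ together with the root. At nodes of $B$, Eve takes the bit of $X$ and lets $V_q$ be the set of children from which $\mathcal A$ wins in state $q$. She sends children in $B$ to subset states and all other children to original states. Every play leaves $B$, and no subtree rooted outside $B$ meets $X$. So she wins.

Conversely, take a winning strategy. We may assume that it sends each child $y$ to no subset state other than $P_y$. The nodes reached in subset states form an ancestor-closed set $B$, and each is so reached by exactly one play. The odd priority excludes infinite branches in $B$. The chosen bits therefore define a noetherian set $X\subseteq B$.

Outside $B$, the strategy is a winning strategy for $\mathcal A$. Well-founded induction on $B$ now shows that, whenever $(P,x)$ is reached, $\mathcal A$ wins from $(q,x)$ for all $q\in P$ on the tree labeled by $X$. ∎

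*Proof of Lemma 3.* Associate a freeze clock $z_i$ with the $i$-th clock set. An *observation* $o$ is a truth assignment to the propositions and to the atoms $z_i\bowtie c$ that correspond to the distance atoms of $\Phi$. We also write $o$ for the conjunction that describes it.

**RDL.** Let $\Phi=\exists\bar X\varphi$. Given $\bar X$, label a node $x$ by its observation $o$ and the set $r=\{z_i:x\in X_i\}$. Then $\varphi$ is an MSO sentence over these labels. Take a nondeterministic automaton for it, and form the equations

$$Y_q=\bigvee_{o,r}\Bigl(o\wedge r.\bigcirc_{\Delta(q,(o,r))}(\bar Y)\Bigr).$$

Order them and assign parities as in Fact 2. To designate $Y_{q_0}$, put an equation $Y=Y_{q_0}$ of largest priority in front.

By monotonicity and Fact 2, this system describes the following game. At $(q,e)$, Eve picks $r$ and sets $\bar U$ of transitions satisfying $\Delta(q,(o,r))$, where $o$ is the observation of $e$. Adam picks $q'$ and a transition in $U_{q'}$. The clocks in $r$ are reset, and the transition is taken.

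A play from $(q_0,(s,\mathbf0))$ follows a branch of the run tree. If its resets agree with sets $\bar X$, then $z_i=\mathrm{dist}(X_i,x)$ on arrival at each node $x$. Witnesses $\bar X$ and an accepting strategy therefore give Eve a winning strategy.

Conversely, Eve may shrink the moves of a winning strategy to partitions. Each node is then reached by exactly one play, so her resets define sets $\bar X$. The same strategy shows that the automaton accepts the resulting labeled tree.

**Noetherian ECMSO.** Take a weak automaton over observations. Take also a deterministic finite automaton over $\Gamma$ whose state $d$ determines the set $r(d)$ of clocks whose clock sets contain the current node. Use the equations

$$Y_{q,d}=\bigvee_o\Bigl(o\wedge r(d).\bigcirc_{\Delta_d(q,o)}(\bar Y)\Bigr),$$

with the priority of $q$. The formula $\Delta_d$ is obtained from $\Delta$ by replacing each $y\in U_{q'}$ with $\bigvee_\gamma(K_\gamma(y)\wedge y\in U_{q',d\gamma})$. The resets are now forced to be correct, so Eve wins the associated game iff she wins the acceptance game. Weakness gives the condition on priorities. ∎

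### B.3 Derived Operators

*Proof of Lemma 4.* A *color* $\sigma$ is a set of indices $q$ of free variables of $\alpha$. Put $\hat\sigma=\bigwedge_{q\in\sigma}Y_q$. The color of a transition is the set of all $q$ such that its target lies in $Y_q$.

A *description* consists of a nonempty word $w=\sigma_0\dots\sigma_j$ of colors and a set $B_a$ of colors for each action $a$. A *model* of $(w,\bar B)$ is a colored structure of the following form.

- Its delay part is a concatenation of $j+1$ pieces, where piece $i$ has color $\sigma_i$. Even pieces are points, and odd pieces are nonempty open intervals. The first point has kind $0$, and all other points have kind $+$.
- For each $a$ and each $\sigma\in B_a$, it has at least $2^m$ elements of kind $a$ and color $\sigma$. It has no other action elements.

All nonempty open intervals of positive times are order-isomorphic. By Fact 3, all models of a description therefore agree on $\alpha$. Call the description *good* if they satisfy it.

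For fixed $\bar B$, the words $w$ with $(w,\bar B)$ good form a regular language. A deterministic automaton need only maintain the parity of the length and the rank-$m$ theory of the delay part. Let it have initial state $d_0$ and accepting set $F$. For each of its states $d$, add the equation

$$V^{\bar B}_d\overset{\mu}{=}\bigvee_{d\sigma\in F}(\hat\sigma\wedge\mathit{stop})\ \vee\bigvee_{d\sigma\tau\in F}\bigl(\hat\sigma\wedge\mathit{tail}(\hat\tau)\bigr)\ \vee\ \bigvee_{\sigma,\tau}\bigl(\hat\sigma\wedge(\hat\tau\ \mathsf U\ V^{\bar B}_{d\sigma\tau})\bigr).$$

Say that $w$ *fits* $e$ if $D(e)$ can be cut into $|w|$ alternating points and nonempty open intervals, starting with $\{0\}$, so that $e+\delta\models\hat\sigma_i$ throughout piece $i$.

Then $V^{\bar B}_d$ holds at $e$ iff some word accepted from $d$ fits $e$. Indeed, the sets so described solve the equations: the three disjuncts handle words of length one, of length two, and of greater length. They lie in the least solution by induction on the length of the word. Define

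$$\alpha^*=\bigvee_{\bar B}\Bigl(V^{\bar B}_{d_0}\wedge\bigwedge_{a\in\Sigma}\Bigl(\bigwedge_{\sigma\in B_a}\langle a\rangle\hat\sigma\ \wedge\ [a]\bigvee_{\sigma\in B_a}\hat\sigma\Bigr)\Bigr).$$

By tameness, every color that occurs among the $a$-transitions of an extended state of $TA^n$ occurs there at least $n\ge2^m$ times.

**Soundness.** Suppose $e$ satisfies the disjunct for $\bar B$, with a fitting word $w$ such that $(w,\bar B)$ is good. In the colored fan of $e$, enlarge every nonempty class of action elements of one kind and color to an infinite set. By Fact 3, this does not change the truth of $\alpha$.

Now shrink the colors. Recolor the delay part according to $w$. Split the class of kind $a$ and color $\tau$ into infinite parts, one for each $\sigma\in B_a$ with $\sigma\subseteq\tau$, and give that part color $\sigma$. The box conjunct ensures that at least one such $\sigma$ exists. The diamond conjuncts ensure that every $\sigma\in B_a$ is used.

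The result is a model of $(w,\bar B)$, so it satisfies $\alpha$. By monotonicity, $\alpha$ held before the colors were shrunk. Hence $e\models\bigcirc_\alpha(\bar Y)$.

**Completeness.** Suppose $e\models\bigcirc_\alpha(\bar Y)$. By tameness and Fact 1, $D(e)$ splits into finitely many intervals of constant color. Refine them into alternating points and open intervals, and let $w$ list their colors. Let $B_a$ be the set of colors of the $a$-transitions. The fan of $e$ is a model of $(w,\bar B)$, so this description is good, and $e\models\alpha^*$.

**Tameness and duality.** By Fact 1, the value of $\alpha^*$ is a union of regions and does not depend on the copy index. It does not depend on $z_0$, since every test of $z_0$ lies under a reset of $z_0$.

For the version with $\nu$-equations, apply the construction to the dual fan formula $\neg\alpha(\bar U^{\,c})$ and take the De Morgan dual of the result. This is valid because tame sets are closed under complement. ∎

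*Proof of Lemma 5.* Without the order, describe the delay part by two items. The first is the color $\sigma_0$ of the zero delay. The second gives, for each color $\sigma$, the number $\kappa(\sigma)$ of positive delays of that color, counted up to $2^m$. There are finitely many such descriptions, and by Fact 3 each of them determines, together with $\bar B$, the truth of $\alpha$.

Let $\sigma_1,\dots,\sigma_j$ list each color $\sigma$ exactly $\kappa(\sigma)$ times, and put $\theta=\bigvee_{\kappa(\sigma)=2^m}\hat\sigma$. Say that the description *fits* $e$ if $e\models\hat\sigma_0$ and there are distinct positive delays $\delta_1,\dots,\delta_j\in D(e)$ such that $e+\delta_i\models\hat\sigma_i$ and every other positive delay leads to $\theta$.

The exact description of $e$ fits $e$. Also, the actual colors can be shrunk to realize any description that fits. The preceding proof therefore applies once we express fitting.

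Join an index $i\in\{1,\dots,j\}$ to a positive delay $\delta$ when $e+\delta\models\hat\sigma_i$. We need a matching that covers all indices and all positive delays at which $\theta$ fails. By Fact 4, it exists iff the following hold for every $J\subseteq\{1,\dots,j\}$:

1. At least $|J|$ positive delays lead to $\bigvee_{i\in J}\hat\sigma_i$.
2. All but at most $|J|$ positive delays lead to $\theta\vee\bigvee_{i\in\{1,\dots,j\}\setminus J}\hat\sigma_i$.

Put $\exists^{\ge0}\psi=\mathtt{tt}$ and $\exists^{\ge i+1}\psi=z_0.\exists(z_0>0\wedge\psi\wedge\exists^{\ge i}\psi)$. Condition 1 is expressed with $\exists^{\ge|J|}$, and condition 2 with the De Morgan dual of $\exists^{\ge|J|+1}$. Both are unrelativized basic formulas. ∎

### B.4 The Main Theorems

*Proof of Theorem 2.* Take the system of Lemma 3. Let $m$ bound the ranks of its fan formulas, and put $n_0=2^m$. Replace each occurrence of $\bigcirc_\alpha$ by $\alpha^*$. Give the occurrence a private auxiliary block with the parity of the equation in which it occurs, and append these blocks at the end. In the order-free case, use Lemma 5 instead. Call the result $\mathcal M$.

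The auxiliary blocks are innermost and independent of one another. So, for given values of the original variables, they evaluate as in Lemma 4. On $TA^n$ with $n\ge n_0$, the old and new right-hand sides thus agree on tame arguments and have tame values.

Tame sets form a finite lattice that contains the empty set and the full set. Every nested fixpoint iteration therefore stays in this lattice and ends after finitely many steps. Hence the two systems have the same solution on $TA^n$. By Fact 1, $\mathcal M$ holds at $(TA^n,s)$ iff it holds at $(TA,s)$, which proves the equivalence.

In the noetherian case, give each auxiliary variable the priority of the equation it serves. Priorities still never increase along dependencies. Mutually recursive variables thus have equal priority, and $\mathcal M$ is alternation-free.

Every step is effective, given the rank-$m$ theory of an open interval. The order-free case does not need that theory, and for rational time it is computable by Rabin's theorem [20].

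For real time, let $\chi$ be an MSO sentence about linear orders. The sentence "$\chi$ holds on the positive delays of the root" is invariant, since bisimilar states allow the same delays. At a location with a trivial invariant, it holds iff $(\mathbb R,<)\models\chi$. MES model checking is decidable, so a computable translation would decide the monadic theory of the real order. That theory is undecidable [22, 12]. ∎

*Proof of Theorem 1.* A property defined by an MES is invariant by Fact 1. It is defined by a sentence of the required form by Lemma 1 and the inclusion of ECMSO in RDL.

Conversely, let $\Phi$ define an invariant property, and take $\mathcal M$ and $n=n_0$ from Theorem 2. If $(TA,s)\in\mathcal K$, then $(TA^n,s)$ is a timed-bisimilar member of $\mathcal K$. Therefore

$$T(TA,s)\models\Phi\iff T(TA^n,s)\models\Phi\iff(TA,s)\models\mathcal M.\qquad∎$$

## C Proofs of the Limiting Results

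We first record how to run an observer inside a formula. Use its clocks as freeze clocks, and for each of its locations $l$ write

$$Y_l\overset{\mu}{=}I(l)\wedge\exists\Bigl(I(l)\wedge\Bigl(\mathit{acc}_l\vee\bigvee_{(l,a,cc,\lambda,l')}\bigl(cc\wedge\langle a\rangle\,\lambda.Y_{l'}\bigr)\Bigr)\Bigr).\tag{1}$$

Here $\mathit{acc}_l$ is $\mathit{fin}$ if $l$ is accepting and $\mathtt{ff}$ otherwise, and $\langle a\rangle$ is omitted for silent edges. Unfolding the least fixpoint shows that the variable of the initial location says: some complete run has an accepted trace.

*Proof of Theorem 3.* For finite $j$, apply (1) to an observer that spends one clock on each occurrence of $\mathsf a$. This defines $P_j$ with $j$ clocks.

Now suppose that an MES with $k<j$ freeze clocks defines $P_j$, where $j$ may be infinite. Let $u$ be a $(k+1)$-element subset of $\{1,\dots,n\}$, and let $\mathcal F$ be a family of such subsets. Build an automaton $TA_{u,\mathcal F}$ with clocks $x_0,\dots,x_n$, trivial invariants, and two parts.

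- The first part is a chain of $n$ edges. Edge $i$ has guard $x_{i-1}>0\wedge x_0<1$ and resets $x_i$. Its action is $\mathsf a$ if $i\in u$ and $\mathsf c$ otherwise. A final $\mathsf c$-edge with guard $x_0=1$ enters a location $l_*$.
- The second part has, for each $u'\in\mathcal F$, a chain of $\mathsf b$-edges starting at $l_*$. Their guards are $x_i=1$ for $i\in u'$, in increasing order of $i$. Only the ends of these chains satisfy $\mathit{fin}$.

The clocks $x_1,\dots,x_n$ are reset at distinct times. So $TA_{u,\mathcal F}$ satisfies $P_j$ iff $u\in\mathcal F$.

On entry to $l_*$ we have $1=x_0>x_1>\dots>x_n>0$, and all freeze clocks lie in $[0,1]$. These *entry states* fall into $O(n^k)$ regions. Record the truth of every subformula and variable of the MES on each of these regions. The second part is closed under transitions and freezes, so this table depends only on $\mathcal F$. There are $2^{O(n^k)}$ possible tables.

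The table and $u$ together determine the truth of the MES at the initial state. In the evaluation game of the MES, a play leaves the first part only through an entry state and never returns. Positions at entry states can therefore be replaced by their winners.

There are $2^{\binom{n}{k+1}}$ families, so for large $n$ two different families have the same table. A set $u$ that belongs to exactly one of them gives a contradiction. ∎

*Proof of Corollary 1.* Let $c\ge1$ bound the constants of the sentence, and put $N=bc$. Let $R_i$ be the regular set of action nodes whose number of actions is $i$ modulo $N$.

Suppose an action node $x\in R_i$ is a proper ancestor of $y$. If fewer than $N$ further actions occur from $x$ to $y$, the time between them is $\mathrm{dist}(R_i,y)$. Otherwise that time exceeds $c$. The time since the root is $\mathrm{dist}(\emptyset,y)$.

The last proper ancestor of $y$ in a given set is MSO-definable, so every distance atom can be rewritten in ECMSO. The class is closed under copying, and Theorem 1 applies. ∎

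*Proof of Theorem 4.* Let $H$ consist of the traces that satisfy both of these conditions:

1. For every $t\in(0,1)$, an $\mathsf a$ occurs at time $t$ iff a $\mathsf c$ occurs at time $t+2$.
2. For some $t\in(0,1)$, a $\mathsf b$ occurs at time $t+1$ and no $\mathsf c$ occurs at time $t+2$.

**Definability.** Call a state *ready* if some complete run from it has a $\mathsf c$ after exactly one time unit. We claim that some complete run has its trace outside $H$ iff one of the following holds.

(A) Some complete run violates condition 1.

(B) On some complete run, every $\mathsf b$-transition at a time in $(1,2)$ enters a ready state.

It suffices to prove this when (A) fails. A complete run that violates condition 2 then witnesses (B). Conversely, take a run witnessing (B) and any $\mathsf b$ on it at a time $t+1\in(1,2)$. Some complete run with the same prefix has a $\mathsf c$ at $t+2$. By condition 1 for that run, the prefix has an $\mathsf a$ at $t$. By condition 1 for the original run, it too has a $\mathsf c$ at $t+2$. So the original run violates condition 2, and the claim follows.

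Property (A) is an instance of (1): an observer guesses $t$, by a silent reset if necessary, and checks the mismatch. Readiness is another instance. For (B), apply (1) to an observer that accepts everything and has a separate edge for $\mathsf b$ at times in $(1,2)$. After that edge, conjoin readiness with its clock freshly reset. All the equations are unrelativized $\mu$-equations, so dualizing gives the required MES.

**No observer exists.** Suppose an observer with $m$ clocks accepts exactly the complement of $H$. Choose $0<t_1<\dots<t_{2m+1}<1$. Consider the trace of duration $3$ with $\mathsf a$ at each $t_i$, $\mathsf b$ at each $t_i+1$, and $\mathsf c$ at each $t_i+2$. It violates condition 2, so it has an accepting run.

Split that run at times $1$ and $2$. Let $G$ contain the fractional parts of the last reset times of the clocks at these two points. Since $|G|\le2m$, some $t_i$ is not in $G$. Choose an increasing bijection $f$ of $\mathbb T$ with $f(t+1)=f(t)+1$ that moves $t_i$ and fixes $0$, all of $G$, and all other $t_j$. For every integer $c$,

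$$t-t'\bowtie c\iff f(t)-f(t')\bowtie c.$$

Move each edge in the middle part of the run from its time $t$ to $f(t)$. The last reset times at both split points are fixed by $f$. All guards and invariants are therefore still satisfied, and the run is still accepting.

The new trace still satisfies condition 1. It also satisfies condition 2, with $t=f(t_i)$. The observer thus accepts a trace in $H$, a contradiction. ∎
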